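# How Much of Goal Regression Can a Relational Neural Network Shortcut?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression rule selector chooses actions by following a chain of subgoals. Mao et al. (2023) compile it into a relational neural network whose depth is linear in the length $d$ of the chain. They also note that one extra predicate, *above*, bypasses the chain in Blocks World. We ask how much depth such shortcuts can save in general. For selectors that track $k$ constraints and networks of breadth $B$, we show that the worst-case depth is $\Theta(\Lambda)$ without shortcuts and $\Theta(1+\Lambda/B)$ with them, where

$$\Lambda=\Big\lceil \frac{k+1}{B}\Big\rceil\,\log_B\Big(B+\frac{d}{k+1}\Big),$$

provided that $d\ge (k+1)B^9$. The lower bounds are unconditional, and allow recurrent memory and arbitrary invariant precomputation. We also give a syntactic test that determines which navigation domains have constant-depth shortcuts.

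## 1 Introduction

To clear a block, an agent must clear the block on it, then the block on that one, and so on. Mao et al. (2023) formalize this reasoning as a *regression rule selector*, which names the next subgoal without search. Their Theorem 4.3 turns a first-order selector into a relational neural network (RelNN) of constant breadth and depth $O(d)$, where $d$ is the depth of the regression tree. Since $d$ grows with the problem, they suggest learning *shortcuts*. For example, with the predicate $\mathit{above}(x,y)$, a single rule finds the top of the relevant tower.

This example leaves open whether shortcuts are an accident of Blocks World or a general feature of goal regression. Even without shortcuts, no lower bound accompanies the $O(d)$ compilation. In this paper, we determine the depth needed in both settings, as a function of the regression depth $d$, the number $k$ of tracked constraints, and the breadth $B$.

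The answer has three implications. First, at constant breadth the optimal depth is $\Theta\big((k+1)\log(2+\frac{d}{k+1})\big)$. The number of constraints appears in neither bound of the original compilation, but it decides how far regression can be parallelized. Second, every selector has shortcuts that divide the depth by $\Theta(B)$, and in the worst case no choice of predicates does better. Third, for navigation domains, one can read from the action schemas whether shortcuts give constant depth. Section 2 gives definitions, Sections 3 and 4 give the upper and lower bounds, and Section 5 treats navigation. Full proofs are in the appendix.

## 2 Preliminaries: Selectors, Networks, and Shortcuts

We use STRIPS problems with a finite object set $U$, an initial state $s_0$, and a single goal atom $g$. A state is a set of ground atoms. Action schemas have preconditions, add effects, and delete effects over their parameters.

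A *selector* takes a state $s$, a goal atom, and a set $\mathit{cons}$ of constraint atoms. It returns an action $a$ and an ordering $p_1,\dots,p_m$ of its preconditions. For each $i$, it also returns a set $c_i\subseteq\{p_1,\dots,p_{i-1}\}$ of constraints to record while pursuing $p_i$. All our selectors are *first-order*: they are given by fixed formulas over $s$, $\mathit{cons}$, and the arguments of the goal.

**Definition 2.1 (Descent).** Fix a state $s$ and start from the pair $(g,\emptyset)$. If all preconditions of the selected action hold in $s$, output the action. Otherwise, move to $(p_i,\mathit{cons}\cup c_i)$, where $p_i$ is the first false precondition, and repeat. The *length* of this descent is its number of moves. Its *width* is the size of its last constraint set.

We require each move of the descent to be unique, although the final action may have arguments that can be bound arbitrarily. The descent is a branch of the regression tree. The *selector's policy* executes its output in each state.

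**Definition 2.2 (Relational network).** A network of breadth $B$ stores a feature $h(\bar u)$ for each $\bar u\in U^B$. A layer computes the new feature of $\bar u$ by applying a function, shared by all tuples, to:

- the features of the tuples obtained by permuting or repeating entries of $\bar u$; and
- for each set $I$ of coordinates, the multiset of features of the tuples that agree with $\bar u$ on $I$.

An *observation* appends to $h(\bar u)$ the equalities, true atoms, and goal atoms over the entries of $\bar u$. A *feed-forward policy* of depth $D\ge1$ starts from constant features, observes the current state, and runs at most $D$ layers. It then samples an applicable action. Actions of the same schema whose argument tuples have equal features must receive equal probability.

We assume that $B$ is at least the arity of every predicate and schema, and we pad short tuples by repetition. A block of layers may be repeated until a global flag is raised. A constant number of layers can evaluate a Boolean combination of stored relations followed by a block of existential quantifiers. Layers that pool only one coordinate are a special case, and they realize our upper bounds with an extra factor of $O(B)$.

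It would be trivial to supply the best action as a new predicate. What makes *above* useful is that it is cheap to keep up to date, so we take this as the defining property.

**Definition 2.3 (Shortcuts).** A *policy with shortcuts* starts from arbitrary features that are invariant under the automorphisms of $(s_0,g)$. Initially and after each step, it observes the current state and the last step, runs at most $D$ layers, and keeps the resulting features. It samples actions as in Definition 2.2. Its depth is $D$.

The initial features are free of charge. The definition covers derived predicates with first-order update rules, precomputed distance tables, and recurrent hidden states.

## 3 Policy Realization

Throughout, $K=k+1$ and $\Lambda=\lceil K/B\rceil\log_B(B+d/K)$.

### 3.1 Compilation of a Selector

**Theorem 3.1 (Compilation of a selector).** For every first-order selector there are constants $B_0$ and $C$ with the following property. For each $B\ge B_0$, a feed-forward policy of breadth $B$ computes the output of every descent of width at most $k$ and length at most $d$ within $C\Lambda$ layers. Its features are Boolean, and their number depends only on $B$ and the selector.

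*Proof idea.* While the constraints stay fixed, the descent is a walk on single atoms, which we accelerate by composing its step relation. We do this in parallel for every guess of the next $\Theta(B)$ constraints, and then identify the correct guess. See Appendix A.1.

### 3.2 Compilation with Shortcuts

**Theorem 3.2 (Generic shortcuts).** Fix a domain. For every feed-forward policy of breadth $B$ and depth $D$, a policy with shortcuts of breadth $2B$ and depth $O(1+D/B)$ makes the same decisions. If the original features are Boolean, the shortcuts are Boolean predicates of the current state and goal.

*Proof idea.* The extra coordinates range over the next $\Theta(B)$ actions, so the work for each decision can be spread over that many steps. See Appendix A.2.

Applying Theorem 3.1 at breadth $\lfloor B/2\rfloor$ and then Theorem 3.2 gives breadth $B$ and depth $O(1+\Lambda/B)$.

## 4 Optimality of the Compilations

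Our main result shows that both compilations are optimal.

**Theorem 4.1 (Depth lower bound).** There are a STRIPS domain, a first-order selector, and an absolute constant $\delta>0$ with the following property. For all $B\ge3$, $k\ge0$, and $d\ge KB^9$, there is a problem such that:

1. The selector's policy solves it, and all its descents have width at most $k$ and length at most $d$.
2. Every feed-forward policy of breadth $B$ and depth at most $\delta\Lambda$ reaches the goal with probability at most $1/d$.
3. The same holds for every policy with shortcuts of breadth $B$ and depth at most $\delta\Lambda/B$.

*Proof sketch.* The agent buys $B$ keys and then commits to one of many lanes. The correct lane is the last value of a linear recurrence, which the selector evaluates while recording $k$ intermediate values. Any $B-1$ of the keys leave all lanes symmetric, so the initial features cannot reveal the answer.

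To identify the correct lane, the network must locate an error in a false solution of the recurrence. Each layer narrows the location of an error by a factor of $O(B)$. When an error is about to be exposed, we move it elsewhere by changing intermediate values, and this uses up only $O(B)$ of the $k$ values. See Appendix B.

**Corollary 4.1.** For every sufficiently large fixed breadth and all $0\le k\le d$, the worst-case depth is $\Theta(K\log(2+d/K))$, with or without shortcuts.

*Proof.* Only the lower bound for $d<KB^9$ remains. If $d\ge B^9$, apply Theorem 4.1 with width $\lfloor d/B^9\rfloor-1$. This gives depth $\Omega(d)$, which suffices. If $d<B^9$, the claimed bound is constant. ∎

**Remark.** The depth $O(d)$ of Mao et al. is therefore optimal at constant breadth exactly when the width is linear in $d$. At constant width, the right order is $\log d$. Shortcuts matter more when breadth can grow. For example, if $d=k^{11}$, constant depth needs breadth $\Theta(k)$ without shortcuts and $\Theta(\sqrt k)$ with them.

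**Remark.** Theorem 4.1 places no limit on hidden dimension, precision, or the functions inside layers, and the network may be chosen for the problem. It does use the absence of object identifiers. The selector solves the given problem, as the original compilation theorem assumes. We do not claim that it succeeds from every state.

## 5 Problem Analysis and Results

Particular domains can have much better shortcuts than the generic ones. We characterize them within a family of regression width zero.

In a *navigation domain*, each schema has distinct parameters $y,x$, and possibly others. It requires $\mathit{at}(y)$ and some *side atoms* over other predicates, and it replaces $\mathit{at}(y)$ by $\mathit{at}(x)$. We assume that every parameter occurs in a side atom and that no side predicate occurs twice in the domain.

Some side predicates are *fluent*: at any time, an outside event may add or delete one of their ground atoms. Events count as steps in Definition 2.3. The goal is $\mathit{at}(x^*)$. A policy is *optimal* if it takes the first move of a shortest route whenever the current state has a route to the goal.

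Join two parameters of a schema if they occur together in a side atom. A side atom is *detached* if none of its parameters is connected to $x$ or $y$. It is a *cut* if every path from $y$ to $x$, including its endpoints, meets a parameter of the atom.

**Theorem 5.1 (Dichotomy for navigation).** Fix a navigation domain, and consider problems with at most $n$ objects.

1. If every fluent side atom is detached or a cut, there is an optimal policy with shortcuts of constant breadth and constant depth. Its features are rationals of polynomial bit length.
2. Otherwise, at every sufficiently large fixed breadth, the least depth of an optimal policy is $\Theta(\log n)$, with or without shortcuts.

*Proof idea.* Changing a cut atom changes the matrix of moves by a matrix of rank one, so its resolvent is easy to update. Any fluent atom that is neither a cut nor detached can simulate the keys of Theorem 4.1. See Appendix C.

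| Domain | Side atoms (fluent in bold) | Depth with shortcuts |
|---|---|---|
| Road closures | **road**$(y,x)$ | $O(1)$ |
| Moving obstacles | road$(y,x)$, **free**$(x)$ | $O(1)$ |
| City driving | serves$(c,y)$, reaches$(c,x)$, **open**$(c)$ | $O(1)$ |
| Permits | road$(y,x)$, zone$(x,c)$, **open**$(c)$ | $\Theta(\log n)$ |
| Keys | door$(y,x,c)$, **has**$(c)$ | $\Theta(\log n)$ |

*Table 1: Theorem 5.1 applied to five domains.*

**City driving and permits.** In both domains, one event can enable arbitrarily many moves. The number of affected moves therefore does not decide whether a shortcut exists. In city driving, fixing $c$ makes the origin and destination independent. With permits, the road still couples them.

**Blocks World.** The recursion that clears $x$ by clearing a block $y$ with $\mathit{on}(y,x)$ has the shape of the first row. For the matrix of $\mathit{on}$, the nonzero off-diagonal entries of the resolvent are exactly the pairs in $\mathit{above}$. The construction thus recovers the original shortcut.

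## 6 Related Work and Conclusion

The selector model, the $O(d)$ compilation, and the suggestion of shortcuts are due to Mao et al. (2023). Drexler et al. (2024) study which planning states graph networks can distinguish. Anokhin et al. (2026) study empirically how recurrence over time reduces the need for layers. Accelerating a walk by composition is standard, and Liu et al. (2023) and Sanford et al. (2024) use it for transformers. Theorem 3.1 extends it to walks that accumulate constraints.

Our lower bound uses the linear symmetries of Cai et al. (1992), the bijective argument of Hella (1996), and the idea of secret sharing (Shamir, 1979). Berkholz and Nordström (2016) and Grohe et al. (2023) use parity systems to prove strong lower bounds on Weisfeiler–Leman rounds. Their bounds are in terms of the number of objects, and they allow no precomputation. Our instances must also be solvable by a selector with prescribed $k$ and $d$.

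Definition 2.3 adapts dynamic descriptive complexity (Patnaik and Immerman, 1997). Grädel and Siebertz (2012) prove lower bounds for first-order updates with logically defined initialization. Zeume and Schwentick (2015) allow arbitrary invariant initialization, for quantifier-free updates. Theorem 4.1 allows that initialization together with counting updates, and determines their depth. Theorem 3.2 is a form of prefetching, as used by Schwentick et al. (2017).

The resolvent is the successor representation of Dayan (1993), up to normalization. Maintaining it to obtain distances is due to Hesse (2003), with low-rank updates developed by Datta et al. (2018). The contribution of Theorem 5.1 is the exact boundary beyond which no shortcut gives constant depth. Berkholz et al. (2017) prove related dichotomies for the sequential update time of nonrecursive queries.

**Conclusion.** We have determined the worst-case depth of compiled goal regression and shown that shortcuts save a factor proportional to the breadth. Our results leave open the range $d<KB^9$ when $B$ grows. They also leave open whether the numerical shortcuts of Theorem 5.1 can always be made Boolean.

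## References

- I. Anokhin, J. Obando-Ceron, I. Rish, and S. Risi. Temporal Recurrence Favors Fewer Layers. arXiv:2609.12531, 2026.
- C. Berkholz, J. Keppeler, and N. Schweikardt. Answering Conjunctive Queries under Updates. In *PODS*, 2017.
- C. Berkholz and J. Nordström. Near-Optimal Lower Bounds on Quantifier Depth and Weisfeiler–Leman Refinement Steps. In *LICS*, 2016.
- J.-Y. Cai, M. Fürer, and N. Immerman. An Optimal Lower Bound on the Number of Variables for Graph Identification. *Combinatorica*, 1992.
- S. Datta, A. Mukherjee, N. Vortmeier, and T. Zeume. Reachability and Distances under Multiple Changes. In *ICALP*, 2018.
- P. Dayan. Improving Generalization for Temporal Difference Learning: The Successor Representation. *Neural Comput.*, 1993.
- D. Drexler, S. Ståhlberg, B. Bonet, and H. Geffner. Symmetries and Expressive Requirements for Learning General Policies. In *KR*, 2024.
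- E. Grädel and S. Siebertz. Dynamic Definability. In *ICDT*, 2012.
- M. Grohe, M. Lichter, D. Neuen, and P. Schweitzer. Compressing CFI Graphs and Lower Bounds for the Weisfeiler–Leman Refinements. In *FOCS*, 2023.
- L. Hella. Logical Hierarchies in PTIME. *Inf. Comput.*, 1996.
- W. Hesse. The Dynamic Complexity of Transitive Closure is in DynTC⁰. *Theor. Comput. Sci.*, 2003.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers Learn Shortcuts to Automata. In *ICLR*, 2023.
- J. Mao, T. Lozano-Pérez, J. B. Tenenbaum, and L. P. Kaelbling. What Planning Problems Can A Relational Neural Network Solve? In *NeurIPS*, 2023.
- S. Patnaik and N. Immerman. Dyn-FO: A Parallel, Dynamic Complexity Class. *J. Comput. Syst. Sci.*, 1997.
- C. Sanford, D. Hsu, and M. Telgarsky. Transformers, Parallel Computation, and Logarithmic Depth. In *ICML*, 2024.
- T. Schwentick, N. Vortmeier, and T. Zeume. Dynamic Complexity under Definable Changes. In *ICDT*, 2017.
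- A. Shamir. How to Share a Secret. *Commun. ACM*, 1979.
- T. Zeume and T. Schwentick. On the Quantifier-Free Dynamic Complexity of Reachability. *Inf. Comput.*, 2015.

# Appendix

Appendix A proves the two compilation theorems, Appendix B the lower bound, and Appendix C the dichotomy.

## A Proofs for Policy Realization

### A.1 Proof of Theorem 3.1: Compilation of a Selector

We store an atom as a tuple of objects, with its predicate name as part of the feature index. Choose $b=\Theta(B)$, with $b\ge2$, so that $3b+O(1)$ atoms and the selector's own variables fit in $B$ coordinates. This is possible once $B\ge B_0$.

Divide the descent into *batches*. A batch continues as long as at most $b$ constraints have been added since its first pair. Its last pair either outputs an action or makes a move that exceeds this allowance. That move leads to the first pair of the next batch. There are at most $m=\lceil K/b\rceil$ batches.

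Suppose the network stores the first pair $(p,\mathit{cons})$ of a batch. For every list $E$ of at most $b$ atoms, let $R_E(v,v')$ hold if $v=v'$ or the selector moves from $(v,\mathit{cons}\cup E)$ to $(v',\mathit{cons}\cup E)$. Membership in $E$ is a Boolean combination of equalities, so $O(1)$ layers compute all these relations.

One *round* replaces each $R_E$ by its $b$-fold composition, in $O(1)$ layers. After $r$ rounds, $R_E$ describes runs of at most $b^r$ moves that leave the constraints unchanged.

After each round, the network looks for a list $E$, prefixes $\emptyset=E_0,\dots,E_j=E$ with $j\le b$, and atoms $p=v_0,v_0',\dots,v_j,v_j'$ such that:

- $R_{E_i}(v_i,v_i')$ holds for every $i\le j$;
- the selector moves from $(v_i',\mathit{cons}\cup E_i)$ to $(v_{i+1},\mathit{cons}\cup E_{i+1})$ for every $i<j$;
- the pair $(v_j',\mathit{cons}\cup E)$ outputs an action, or its next move exceeds the allowance.

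This test takes $O(1)$ layers. Since the descent is unique, every witness identifies the last pair of the batch. If the batch has $\ell$ moves, a witness exists once $b^r\ge\ell$. The network then outputs the action, or stores the next pair and begins a new batch.

A batch therefore costs $O(1+\log_b(1+\ell))$ layers. The batch lengths sum to at most $d$, so by concavity the total is $O(m+m\log_b(1+d/m))$. Since $d/m\le bd/K$ and $b=\Theta(B)$, this is $O(\Lambda)$. ∎

### A.2 Proof of Theorem 3.2: Generic Shortcuts

Let $\alpha\ge1$ be the maximum action arity, $m=\lfloor B/\alpha\rfloor$, and $D'=\lceil D/m\rceil$. Pad the given network with identity layers to depth $mD'$.

For $0\le j\le m$, define a table $T_j(a_1,\dots,a_j;\bar u)$ as follows. Apply the effects of the ground actions $a_1,\dots,a_j$ to the current state, ignoring preconditions. Run the first $(m-j)D'$ layers on the resulting state, and record the feature of $\bar u$. These tables use at most $2B$ coordinates and are invariant, so they are valid initial features. The table $T_0$ determines the original decision.

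Suppose that action $a$ is executed. For $j<m$, select the entries $T_{j+1}(a,a_1,\dots,a_j;\cdot)$, using the observation of $a$ and $O(1)$ layers. Then run the next $D'$ layers with $a_1,\dots,a_j$ held fixed. The result is the new $T_j$.

The new $T_m$ takes $O(1)$ layers. Indeed, the truth of an atom after a sequence of STRIPS effects depends only on its current truth and on equalities with the action arguments. All tables are updated in parallel, in depth $D'+O(1)$. ∎

## B Proof of Theorem 4.1: Depth Lower Bound

### B.1 A Recurrence Whose Errors Are Hard to Locate

Fix an integer $t\ge2$, and set

$$w=6B,\qquad L=w(3B)^t,\qquad M=KL,\qquad e_m=mL\quad(0\le m\le K).$$

We call the positions $e_m$ *ends*. *Segment* $m$ consists of the positions $e_{m-1}<p\le e_m$. A position $p$ in segment $m$ refers back to the end

$$\tau(p)=e_{\max(m-a,\,0)},\qquad\text{where } a\in\{1,\dots,w\}\text{ and } a\equiv p \pmod w .$$

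Let $q>3BK(M+1)^B$ be prime. Given coefficients $\lambda_1,\dots,\lambda_M\in\mathbb F_q$, write

$$\partial\gamma(p)=\gamma(p)-\gamma(p-1)-\lambda_p\,\gamma(\tau(p)).$$

Below, $S,S',S''$ denote subsets of $\{1,\dots,M\}$ of size at most $B$. Let $V(S)=\{0\}\cup\{p-1,p,\tau(p):p\in S\}$. A *local solution* on $S$ is a map $\gamma:V(S)\to\mathbb F_q$ with $\gamma(0)=0$ and $\partial\gamma(p)=0$ for all $p\in S$.

Every local solution is *$0$-safe*. A local solution $\gamma$ on $S$ is *$(r+1)$-safe* if it is $r$-safe and the following holds: for all $S'\subseteq S$ and $S''\supseteq S'$, some $r$-safe solution on $S''$ agrees with $\gamma$ on $V(S')$.

**Lemma B.1.** Let $R=t\lceil K/w\rceil-1$. The coefficients can be chosen so that, for every $z\in\mathbb F_q$, there is an $R$-safe solution on $\{M\}$ with $\gamma(M)=z$.

*Proof.* Let $P(S)$ consist of $V(S)$ and all ends. A *gap* is a pair $u<v$ of consecutive points of $P(S)$, and its length is $v-u$. For $\gamma:P(S)\to\mathbb F_q$, the *error* of this gap is

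$$\gamma(v)-\gamma(u)-\sum_{u<p\le v}\lambda_p\,\gamma(\tau(p)).$$

Call $\gamma$ *$(\ell,j)$-good* if it vanishes at all points up to $e_j$, and every gap with nonzero error has length at least $\ell$. For $p\in S$, the pair $(p-1,p)$ is a gap of length one. Hence a good map with $\ell\ge2$ restricts to a local solution. We use two operations on good maps.

**Moving to another set.** Let $\gamma$ be $(\ell,j)$-good on $P(S)$, and let $S'\subseteq S\cap S''$. Restricting to $P(S')$ merges gaps and adds their errors, so the map stays $(\ell,j)$-good.

Passing to $P(S'')$ cuts each gap into at most $2B+1\le3B$ pieces. No new point is an end. We can therefore choose the new values so that all pieces except a longest one have error zero. Up to $e_j$, these new values are all zero. The result is $(\ell/(3B),j)$-good and agrees with $\gamma$ on $P(S')$.

**Repairing.** We claim that suitable coefficients have the following property. If $w\le j<K$ and $\gamma$ is $(w,j)$-good on $P(S)$, then some $(L,j-w)$-good map on $P(S)$ agrees with $\gamma$ on $V(S)$.

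Call a segment *occupied* if it meets $S$. The occupied segments contain at most $3B$ gaps in total. We will change only the values on

$$X=\{e_m:m>j-w\}\setminus V(S).$$

For each gap in an occupied segment, its *row* is the vector in $\mathbb F_q^X$ of coefficients with which these values enter its error. Call the gap *long* if it has length at least $w$ and lies in a segment $m>j$. The positions of a long gap refer back to all of $e_{m-1},\dots,e_{m-w}$. These ends are distinct and nonzero, and at least $w-3B=3B$ of them lie in $X$.

Choose the $\lambda_p$ independently and uniformly. Each $\lambda_p$ occurs in at most one row, and in only one coordinate of that row. For a fixed long gap, pick $3B$ of its positions that refer to distinct elements of $X$, and condition on all other coefficients. Its row is then uniform on an affine space of dimension $3B$. The other rows are fixed and span a space of dimension at most $3B-1$. So the row lies in their span with probability at most $1/q$.

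There are at most $(M+1)^B\cdot K\cdot3B<q$ choices of $S$, $j$, and the gap. We may thus fix coefficients for which the row of a long gap is never in the span of the other rows. By linear duality, we can then change the values on $X$ to alter the error of any long gap arbitrarily, without altering any other error in an occupied segment.

For a $(w,j)$-good map, every gap with nonzero error in an occupied segment is long. Cancel all these errors. Any remaining gap with nonzero error is a whole unoccupied segment, of length $L$. The values on $V(S)$ and those up to $e_{j-w}$ are unchanged. This proves the claim.

**Counting layers.** We show that a $(w(3B)^i,j)$-good map, with $j<K$, restricts to an $(i+t\lfloor j/w\rfloor)$-safe solution. Use induction on $\lfloor j/w\rfloor$, and then on $i$.

- If $i=0$ and $j<w$, the restriction is a local solution, as required.
- If $i=0$ and $j\ge w$, repair the map and apply the hypothesis to $(t,j-w)$.
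- If $i>0$, both the map and every result of moving it are $(w(3B)^{i-1},j)$-good, and the hypothesis applies to them.

Finally, on $P(\emptyset)$ set $\gamma(M)=z$ and all other values to zero. This map is $(L,K-1)$-good. Moving it to $\{M\}$ preserves $\gamma(M)$ and gives a $(w(3B)^{t-1},K-1)$-good map. Its restriction is $R$-safe, since $t-1+t\lfloor(K-1)/w\rfloor=R$. ∎

### B.2 The Planning Problem

The domain has three schemas. The selector uses their preconditions in the order listed.

| Schema | Preconditions | Adds | Deletes |
|---|---|---|---|
| buy$(y,x,c)$ | shop$(y,x,c)$, at$(y)$ | at$(x)$, has$(c)$ | at$(y)$ |
| open$(y,x,c)$ | door$(y,x,c)$, key$(c)$, at$(y)$, has$(c)$ | at$(x)$ | at$(y)$ |
| finish$(x,c)$ | exit$(x,c)$, has$(c)$, at$(x)$ | done | none |

Call $c$ *recorded* if $\mathit{key}(c)\in\mathit{cons}$. These constraints are static atoms that serve as a shopping list. The selector has four first-order rules.

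- For $\mathit{done}$, use *finish* at the exit.
- For $\mathit{has}(c)$, use *buy* at a shop that sells $c$.
- For $\mathit{at}(x)$, if a shop leads to $x$, buy the recorded key on sale there. If there is none, buy any key on sale.
- For $\mathit{at}(x)$ otherwise, use the door into $x$ whose key is held or recorded. If there is none, use the only door into $x$, and record its key while pursuing $\mathit{at}(y)$.

No other constraints are recorded.

**Objects.** Let $\mathcal F$ be the space of polynomials over $\mathbb F_q$ of degree at most $3B$ with zero constant term. The objects are partitioned into blocks $U_0,\dots,U_M$.

- $U_0$ contains rooms $r_0,\dots,r_{B+1}$, a key $\star$, and *master keys* $(i,f)$ of *class* $i$, for $1\le i\le B$ and $f\in\mathcal F$.
- For $p\ge1$, $U_p$ contains cells $\langle p,i,z\rangle$ for $0\le i\le B+1$ and $z\in\mathbb F_q$. We call $z$ the *lane*.
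- If $p\in\{e_1,\dots,e_k\}$, then $U_p$ also contains *gate keys* $[p,z]$ for $z\in\mathbb F_q$.
- $U_M$ also contains cells $W(m,z)$ for $0\le m<k$. We write $W(k,z)$ for $\langle M,B+1,z\rangle$.

**Links.** The shop and door atoms are as follows, for all $z,z'\in\mathbb F_q$, $f\in\mathcal F$, $1\le i\le B$, $1\le m\le k$, and $1\le p\le M$.

| Link | From $y$ | To $x$ | Key $c$ |
|---|---|---|---|
| shop | $r_{i-1}$ | $r_i$ | $(i,f)$ |
| shop | $r_B$ | $r_{B+1}$ | $\star$ |
| door D1 | $r_{B+1}$ | $W(0,z)$ | $\star$ |
| shop | $W(m-1,z)$ | $W(m,z)$ | $[e_m,z']$ |
| door D2 | $\langle p,B+1,z+\lambda_pz'\rangle$ | $\langle p,B,z\rangle$ | $[\tau(p),z']$ |
| door D3 | $\langle p,i,z+\partial f(p)\rangle$ | $\langle p,i-1,z\rangle$ | $(i,f)$ |
| door D4, $p<M$ | $\langle p+1,0,z\rangle$ | $\langle p,B+1,z\rangle$ | $[p,z]$ if it exists, otherwise $\star$ |

When $\tau(p)=0$, D2 is present only for $z'=0$, and its key is $\star$. The initial state also contains $\mathit{at}(r_0)$, $\mathit{key}(c)$ for every key, and $\mathit{exit}(\langle1,0,0\rangle,\star)$. The goal is $\mathit{done}$.

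All links lead forward. Every plan buys one master key of each class, buys $\star$, chooses a lane, and buys one gate key for each $e_m$. It then crosses the blocks from $M$ down to $1$.

**Lemma B.2.** Suppose the master keys bought are $(i,f_i)$, and let $f=\sum_if_i$. Then the only lane at D1 that leads to the goal is $f(M)$. The selector's policy solves the problem, with descents of width at most $k$ and length at most $(B+3)M$.

*Proof.* In a successful plan, let $z_p$ be the lane at $\langle p,B+1,\cdot\rangle$, and put $z_0=0$. By D4 and the position of the exit, the lane at $\langle p,0,\cdot\rangle$ is $z_{p-1}$. By D4, the gate key bought for $e_m$ is $[e_m,z_{e_m}]$. Doors D3 and D2 now give

$$z_p=z_{p-1}+\partial f(p)+\lambda_pz_{\tau(p)}.$$

By induction, $z_p=f(p)$ for all $p$. Conversely, these values describe a valid plan.

The selector first pursues $\mathit{has}(\star)$, and buys arbitrary master keys on the way. Afterwards, its descent traces the plan above backward from the exit:

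- At D3, the held master key determines the door.
- At D4, the door is unique, and its key is recorded unless it is already held.
- At D2, the key is $\star$ or belongs to a gate that the descent has already passed, because $\tau(p)<p$. Exactly one such key is held or recorded.

The descent passes every gate before it reaches the shops for gate keys, so the correct keys are bought. By induction on executed actions, every later descent follows the same route and stops at the agent's position.

At most $k$ keys are recorded. The route from $r_{B+1}$ has $k+(B+2)M$ links, and $M\ge k+2$, which gives the length bound. ∎

**Symmetries.** For $1\le j\le B$ and $f\in\mathcal F$, define a permutation $\theta_{j,f}$ of the objects. It sends $(j,f')$ to $(j,f'+f)$ and fixes the rest of $U_0$. In $U_p$, it adds the following amount to the last coordinate of each object:

- $f(p-1)$, for cells $\langle p,i,z\rangle$ with $i<j$;
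- $f(p-1)+\partial f(p)$, for cells $\langle p,i,z\rangle$ with $j\le i\le B$;
- $f(p)$, for all other objects.

This is an automorphism of the initial problem. It preserves D3 because $\partial$ is linear. It preserves D2 because $f(p)=f(p-1)+\partial f(p)+\lambda_pf(\tau(p))$. At D4, both cells and any gate key move by $f(p)$. Shops and D1 are preserved directly, and the exit is fixed because $f(0)=0$.

These automorphisms preserve every block and satisfy:

**(P1)** Within $U_0$, $\theta_{j,f}$ moves only master keys of class $j$.

**(P2)** If $\partial f(p)=0$, the restriction of $\theta_{j,f}$ to $U_p$ depends only on $f(p-1)$ and $f(p)$.

### B.3 Shallow Networks Cannot Distinguish the Lanes

Let $\gamma$ be a local solution on $S$. Since $|V(S)|\le3B+1$ and $q>M$, some $f\in\mathcal F$ agrees with $\gamma$ on $V(S)$. Let $\gamma$ act as the identity on $U_0$, and as $\theta_{j,f}$ on each $U_p$ with $p\in S$. By (P2), this action does not depend on $j$ or on the choice of $f$.

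**Lemma B.3.** Consider any initial problem with block-preserving automorphisms that satisfy (P1) and (P2). Suppose that all steps so far have their arguments in $U_0$. Let $h$ be obtained from invariant initial features by observations and a total of $r$ layers. Then

$$h(\gamma\bar u)=h(\bar u)$$

for every $r$-safe $\gamma$ on $S$ and every $B$-tuple $\bar u$ over $U_0\cup\bigcup_{p\in S}U_p$.

*Proof.* We first show that $\gamma\bar u$ is the image of $\bar u$ under an automorphism of the initial problem. If $\bar u$ lies in $U_0$, take the identity. Otherwise, $\bar u$ contains at most $B-1$ master keys, so some class $j$ is absent. By (P1), $\gamma\bar u=\theta_{j,f}\bar u$. Hence the initial features agree.

Observations also agree. An atom over $U_0$, including the description of a step, is fixed by $\gamma$. Every other atom still has its initial truth value, which the automorphism preserves. The automorphism also preserves equalities and the goal.

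Now assume the claim for $r$ layers, and let $\gamma$ be $(r+1)$-safe. The features of corresponding rearrangements of $\bar u$ and $\gamma\bar u$ agree by induction. It remains to compare the multisets.

Fix a coordinate set $I$, and let $S'$ be the set of nonzero block indices of the entries of $\bar u$ in $I$. For each $S''\supseteq S'$, choose an $r$-safe solution $\gamma_{S''}$ that agrees with $\gamma$ on $V(S')$.

Send each tuple $\bar v$ that agrees with $\bar u$ on $I$ to $\gamma_{S''}\bar v$, where $S''$ is the set of nonzero block indices of $\bar v$. This map preserves the block of each entry. For each fixed pattern of blocks, it is a coordinatewise permutation that acts as $\gamma$ on the entries in $I$. It is therefore a bijection onto the tuples that agree with $\gamma\bar u$ on $I$. By induction it preserves features, so the two multisets are equal. ∎

**Completing the proof of Theorem 4.1.** Set

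$$t=\Big\lfloor\frac{\log_B(d/K)-5}{2}\Big\rfloor\ge2,$$

and choose the prime $q$ to be larger than $d$ as well. Since $B\ge3$,

$$(B+3)M\le12B^2K(3B)^t\le KB^{2t+5}\le d.$$

Lemma B.2 gives part 1. Moreover, $R\ge\frac t2\lceil K/(6B)\rceil=\Omega(\Lambda)$, with an absolute constant.

The first $B+1$ actions of any policy are purchases with arguments in $U_0$. The applicable actions are then exactly $\mathit{open}(r_{B+1},W(0,z),\star)$ for $z\in\mathbb F_q$.

Suppose that at most $R$ layers feed into this decision. A solution $\gamma$ on $\{M\}$ sends $W(0,0)$ to $W(0,\gamma(M))$. By Lemmas B.1 and B.3, all $q$ actions have equal features, so each has probability $1/q$. By Lemma B.2, only one leads to the goal, whichever master keys were bought.

At most $D$ layers feed into the decision of a feed-forward policy, and at most $(B+2)D$ into that of a policy with shortcuts. Parts 2 and 3 follow for a sufficiently small absolute constant $\delta$. ∎

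## C Proof of Theorem 5.1: Analysis of Navigation Domains

### C.1 Constant Depth

Call a parameter *attached* if it is connected to $x$ or $y$. For a schema $\sigma$, let $N_\sigma[u,v]$ count the assignments to its attached parameters that have $y=u$ and $x=v$ and satisfy all non-detached side atoms. Call $\sigma$ *enabled* if its detached atoms are satisfiable. This can be tested in constant depth. The schema permits a move from $u$ to $v$ exactly when it is enabled and $N_\sigma[u,v]>0$.

For every set $J$ of schemas, put $N_J=\sum_{\sigma\in J}N_\sigma$. Let $Q=n^{O(1)}$ be a positive integer that bounds the row sums of these matrices in every state. Put $\varepsilon=1/(3Q^n)$. The shortcuts are $\varepsilon$ and the resolvents

$$Z_J=(I-\varepsilon N_J)^{-1}=\sum_{i\ge0}\varepsilon^iN_J^i.$$

They are invariant, and by Cramer's rule their entries have polynomial bit length.

**Choosing a move.** Let $J$ be the set of enabled schemas. If $x^*$ is unreachable from $v$, then $Z_J[v,x^*]=0$. If it is at distance $\ell<n$, then

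$$\varepsilon^\ell\le Z_J[v,x^*]\le\frac{(\varepsilon Q)^\ell}{1-\varepsilon Q}<\varepsilon^{\ell-1}.$$

So an applicable move whose destination maximizes $Z_J[\cdot,x^*]$ is optimal.

**Updating.** Moves of the agent and changes to detached atoms leave the matrices unchanged. So do events that match no side atom. Any other event matches exactly one side atom $A$, which is a cut, and fixes its parameters. The matrix $N_\sigma$ changes, up to sign, by the number of assignments that extend this binding and satisfy the other non-detached atoms.

Delete the parameters of $A$, and let $Y$ be the component of $y$, taken to be empty if $y$ was deleted. Since $A$ is a cut, $x\notin Y$. No atom joins $Y$ to an undeleted parameter outside $Y$. The count therefore factors as a function of $u$ times a function of $v$, where a deleted $x$ or $y$ contributes an indicator.

Thus, for $J\ni\sigma$, the change in $\varepsilon N_J$ is $\varphi\psi^{\top}$. Each of the vectors $\varphi,\psi$ is computed by summing over a constant number of parameters. The Sherman–Morrison identity gives

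$$Z_J'=Z_J+\frac{(Z_J\varphi)(\psi^{\top}Z_J)}{1-\psi^{\top}Z_J\varphi}.$$

The denominator equals $\det(I-\varepsilon N_J')/\det(I-\varepsilon N_J)$, which is nonzero. The update has constant breadth and depth. ∎

### C.2 Logarithmic Depth

Repeated min-plus squaring computes all distances in depth $O(\log n)$ without shortcuts. It remains to prove the lower bound for fixed $B$.

**A graph with keys.** Take the problem of Appendix B with $k=0$, and with $q=M^{O(1)}$, which is possible by Bertrand's postulate. Keep only the master keys, the room $r_{B+1}$, and the cells.

For every pair $(y,x)$ joined by a door, add a location $\mu(y,x)$ and edges $y\to\mu(y,x)\to x$. A master key $c$ *admits* $\mu(y,x)$ if $\mathit{door}(y,x,c)$ or $\mathit{door}(y,x,\star)$ holds. Every master key admits every old location.

Place $\mu(y,x)$ in the higher-numbered of the blocks of $y$ and $x$, and let the automorphisms act on it componentwise. They preserve edges and admission, and they still satisfy (P1) and (P2).

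**Encoding the graph.** Let $A$ be a fluent side atom that is neither detached nor a cut. After its parameters are deleted, $x$ and $y$ lie in one component $C$. Since $A$ is not detached, another atom $A'$ contains both a parameter $z$ of $A$ and a parameter $z'\in C$. By deleting an edge of a spanning tree, split $C$ into connected sets $C_y\ni y$ and $C_x\ni x$.

For an edge $u\to v$ and a master key $c$, assign $u$ to the parameters in $C_y$, $v$ to those in $C_x$, and $c$ to all others. Call this assignment *intended* if $c$ admits the value of $z'$.

The initial state contains $\mathit{at}(r_{B+1})$ and the images of this schema's side atoms, except $A$, under all intended assignments. All other relations are empty, so no other schema applies. The goal is $\mathit{at}(\langle1,0,0\rangle)$. Each $\theta_{j,f}$ is an automorphism of this problem.

Before the first move, $B$ events occur. For one master key $c$ of each class, an event adds the instance of $A$ with every parameter set to $c$. Call these keys *held*.

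The side atoms now permit a move from $u$ to $v$ exactly when $u\to v$ is an edge and a held key admits the endpoint on the side of $z'$. For one direction, use the intended assignment. For the other, take any satisfying assignment. Since no predicate is repeated, it agrees with some intended assignment on each atom other than $A$. It follows that:

- it is constant on $C_y$ and on $C_x$, because these sets are connected;
- the two values form an edge, because some atom meets both sets;
- the value of $z$ is held, by $A$, and admits the value of $z'$, by $A'$.

Hence the routes to the goal are the subdivided routes of Appendix B. By Lemma B.2, exactly one lane leads to the goal.

**Applying the lower bound.** The events have their arguments in $U_0$. Every applicable first move has its arguments in $U_0\cup U_M$. Suppose that $(B+1)D\le R=t-1$. Lemmas B.1 and B.3 then give a feature-preserving bijection between the applicable moves into any two lanes. The policy chooses the correct lane with probability $1/q$, so it is not optimal.

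For fixed $B$, the problem has $M^{O(1)}=2^{O(t)}$ objects. Taking $t$ as large as the bound $n$ allows gives $D=\Omega(\log n)$. ∎
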